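\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Qb}{\overline{\mathbf{Q}}}
\newcommand{\Vb}{\overline{\mathbf{V}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ls}{\ell^\star}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\AdaCert}{\textsc{AdaCert}}
\newcommand{\AdaPath}{\textsc{AdaPath}}
\newcommand{\AdaMB}{\textsc{AdaMB}}
\allowdisplaybreaks

\begin{document}
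\title{Adaptive Discretization for Certified Reinforcement Learning:\\
Matching the Smallest Certificate of a Lipschitz MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic algorithms for Lipschitz MDPs are given a Lipschitz constant of the optimal value function. This constant is a property of the unknown solution, and the value that follows from the model is exponential in the horizon $H$. We show that with a simulator it can be dropped, and that adaptive discretization then competes with the best possible discretization of each instance. Suppose that exact knowledge of the model at some $C$ state-action pairs would bound the optimal value from above to within $\eps$. Our algorithm is told only a loose Lipschitz bound for the model, and it produces an $O(\eps)$-tight upper confidence bound from $\Ot(\mathrm{poly}(H)\,C/\eps^2)$ samples. For deterministic transitions we prove instance optimality: one algorithm matches every valid randomized algorithm on each instance, up to $\mathrm{poly}(H)$ and logarithmic factors.

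It follows that a policy can be learned and certified at a cost set by the true, unknown modulus of continuity of the value function. The simulator is necessary. Online, certification can take exponentially many episodes even when the value function is constant.
\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

When a reinforcement learning (RL) algorithm returns a policy, its user wants to know how much better any other policy could do. The value of the returned policy is easy to estimate by running it. The hard part is an upper bound on the optimal value, which must cover policies that go where no data have been collected. Optimistic algorithms maintain such a bound, and a learner needs one in order to know when it can stop.

In continuous spaces these bounds come from a discretization together with a continuity assumption. Sinclair, Wang, Jain, Banerjee and Yu~\cite{source} proposed that a model-based learner should refine its partition only where the problem requires it. Their algorithm, \AdaMB{}, assumes Lipschitz rewards and Wasserstein-Lipschitz transitions. They proved worst-case bounds and asked for guarantees specific to the instance. Later work gave bounds in terms of the zooming dimension~\cite{journal}.

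These guarantees rest on one more input, a Lipschitz constant $L_V$ of the optimal value function. Each cell receives a bonus of order $L_V$ times its diameter. If the model is $L$-Lipschitz with $L>1$, as an unstable system must be, the only value of $L_V$ that can be deduced in advance is of order $L^H$. A smaller guess voids the guarantee. Even the exact constant charges every cell for the steepest part of the value function. Existing bounds therefore do not say whether the partition is anywhere near the size that the instance requires.

We measure that size without reference to an algorithm. A \emph{certificate} is a set of state-action pairs at which exact knowledge of the model implies a tight upper bound on the optimal value. The smallest certificate exploits every favorable feature of the instance, including action gaps, unreachable regions, smoothness of the value function and local stability. It can also trade resolution at one step against resolution at another. We ask whether a learner that knows none of this, and sees only samples, can do as well.

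\begin{table}[!tb]
\centering
\begin{tabular}{lccc}
\toprule
Algorithm & Access & Given $L_V$ & Samples\\
\midrule
\AdaMB{}, $d_\S>2$~\cite{source} & online & yes & $\eps^{-(d+d_\S)}$\\
\AdaMB{}, $d_\S>2$~\cite{journal} & online & yes & $\eps^{-(d_z+d_\S)}$\\
\textsc{Adaptive Q-Learning}~\cite{cao,journal} & online & yes & $\eps^{-(d_z+2)}$\\
\midrule
\AdaCert{} (Theorems~\ref{thm:main}, \ref{thm:cert}) & simulator & no & $C\eps^{-2}$\\
\AdaPath{}, deterministic transitions (Theorem~\ref{thm:det}) & simulator & no & $\mathrm{OPT}$\\
\midrule
Lower bound, with $L_V=0$ (Theorem~\ref{thm:lower}) & online & no & $(L/2)^{H-3}$\\
\bottomrule
\end{tabular}
\caption{\em The first three rows convert regret bounds into the cost of an $\eps$-optimal policy, and hide powers of $L_V$. The other rows give the cost of an $O(\eps)$-tight upper confidence bound. Here $d$, $d_\S$ and $d_z$ are the state-action, state and zooming dimensions, $C$ is the size of the smallest certificate, and $\mathrm{OPT}$ is the cost of the best valid algorithm for the instance. Powers of $H$ and logarithms are omitted.}
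\label{tab:comparison}
\end{table}

\subsection{Our Contributions}

We give an algorithm, \AdaCert{}, for general stochastic Lipschitz MDPs with a simulator. Its only structural input is $L$, and its output is a valid upper confidence bound on every $L$-Lipschitz instance. If $L$ overestimates the true constant by a fixed factor, the bound is $O(\eps)$-tight after
\[
\Ot\big(H^8\,(H+C)\,\eps^{-2}\big)
\]
samples, where $C$ is the size of the smallest $\eps$-certificate. Each point of the certificate thus costs about as much as one Monte Carlo average, and this price includes finding the points. The bound involves neither $L_V$ nor the rate $n^{-1/d_\S}$ for estimating a kernel in Wasserstein distance. The product $C\eps^{-2}$ cannot be improved in general.

For deterministic transitions, with exact or noisy rewards, a simpler algorithm is instance optimal among all randomized algorithms. This includes competitors designed for the very instance on which they are run.

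Both results let any policy search method stop with a guarantee. In particular, a policy can be learned and certified from $\Ot(\eps^{-(d+2)})$ samples whenever the value function happens to be Lipschitz. Finally, we show that online algorithms have no such guarantees (Table~\ref{tab:comparison}).

\subsection{Related Work}

\noindent\textbf{Nonparametric RL}: Regret bounds for Lipschitz MDPs are known for adaptive partitions~\cite{source,cao,journal} and for kernel smoothing~\cite{domingues,long}. They depend on $L_V$, or assume contracting dynamics in order to control it. Exponential dependence on $H$ is unavoidable in the worst case~\cite{maran}, and the possible roughness of value functions is quantified in~\cite{harder}. Worst-case query complexity is studied in~\cite{chow} for exact evaluations and in~\cite{belomestny} for simulators with nonexpanding dynamics. Munos and Moore~\cite{munos} proposed and tested nonlocal rules for choosing which cells to split.

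\medskip
\noindent\textbf{Certified Optimization}: The closest results concern $H=1$ without noise. In one dimension, Piyavskii's method is within a constant factor of the smallest certificate~\cite{hansen}. Bachoc, Cesari and Gerchinovitz~\cite{bachoc} determined the cost of certification for each instance in every dimension, up to a logarithm, with a margin condition on $L$ like ours. There the resolution needed at a point depends only on its gap. In an MDP it also depends on the resolution at all other steps, and errors compound.

\medskip
\noindent\textbf{Certificates and Adaptation}: Policy certificates were introduced for tabular and contextual MDPs in~\cite{dann}. Information relaxations give upper bounds when the model is known~\cite{brown}. Nearly instance-optimal policy identification is known for tabular deterministic MDPs~\cite{tirinzoni}. For a function observed directly, valid confidence intervals cannot adapt to unknown smoothness~\cite{low}. A value function differs because it is computed from a model whose smoothness is known.

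\medskip
\noindent\textbf{Techniques}: We borrow several ideas. Refining along a spurious optimistic path is the principle of counterexample-guided abstraction refinement~\cite{cegar}. Our count of such paths follows the classical approximation argument for hitting sets~\cite{bar}. Model uncertainty is treated as an extra control in~\cite{curi}. Block updates come from delayed $Q$-learning~\cite{strehl}, and the $1+1/H$ recursion from~\cite{jin}. Our price update is a form of dual descent for budget pacing~\cite{balseiro}, applied to the Wasserstein dual~\cite{blanchet}. Using many crude tests alongside a few precise ones resembles Levin's work investment strategy~\cite{goldreich}.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} defines the model and the benchmarks. Sections~\ref{sec:alg} and~\ref{sec:results} give the algorithms and the results, and Section~\ref{sec:sketch} sketches the main argument. Sections~\ref{sec:conc}--\ref{sec:lower} contain the proofs, two of which are completed in the appendix.

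\section{Preliminaries}
\label{sec:prelim}

\subsection{MDP and Policies}

An MDP $M$ has states $\S=[0,1]^{d_\S}$, actions $\A=[0,1]^{d_\A}$, horizon $H$ and a known initial state $x_1$. A random initial state can be modeled by one extra step. Write $\Z=\S\times\A$ and $d=d_\S+d_\A$, where $d_\S,d_\A\ge1$. At step $h$, the pair $z=(x,a)$ yields a reward in $[0,1]$ with mean $r_h(z)$ and a next state with law $T_h(z)$. A policy $\pi$ is a sequence of measurable maps $\pi_h:\S\to\A$.

A \emph{simulator call} at any chosen $(h,z)$ returns a reward and a next state, independently of the past. An \emph{online} algorithm can only run episodes from $x_1$.

\subsection{Value Function and Bellman Equations}

Let $T_hu(z)$ be the integral of $u$ against $T_h(z)$. The optimal value functions satisfy
\[
V^\star_{H+1}=0,\qquad Q^\star_h=r_h+T_hV^\star_{h+1},\qquad V^\star_h(x)=\max_aQ^\star_h(x,a).
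\]
Put $v^\star=V_1^\star(x_1)$. A policy is $\eps$-optimal if its expected return from $x_1$ is at least $v^\star-\eps$. The \emph{gap} of $(x,a)$ at step $h$ is $V_h^\star(x)-Q_h^\star(x,a)$.

\subsection{Metric Space and Lipschitz Assumptions}

All cubes carry the $\ell_\infty$ metric $\D$, and $d_W$ is the $1$-Wasserstein distance. Let $\M(L)$ be the class of MDPs such that, for all $h,z,z'$,
\[
|r_h(z)-r_h(z')|\le L\D(z,z'),\qquad d_W(T_h(z),T_h(z'))\le L\D(z,z').
\]
\begin{assumption}
The learner knows a number $L\ge1$ such that $M\in\M(L)$.
\end{assumption}
By backward induction, each $V_h^\star$ with $h\ge2$ is $(HL^{H-1}-1)$-Lipschitz. Throughout, $\eps,\delta\in(0,1]$ and
\[
\ls=\big\lceil\log_2(32H^2L^H/\eps)\big\rceil .
\]
The symbol $\lesssim$ hides factors depending only on $d$. The symbol $\Ot$ also hides logarithms of $H$, $L$, $1/\eps$, $1/\delta$ and the bound itself.

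For a bounded upper semicontinuous (u.s.c.) function $u$ on $\S$, define the \emph{optimistic backup}
\[
\T_h^\rho u(z)=\min\{1,r_h(z)+\rho\}+\sup\Big\{\textstyle\int u\,d\nu:\ d_W(\nu,T_h(z))\le\rho\Big\}.
\]
It is nondecreasing in $u$ and in $\rho$. By the triangle inequality,
\begin{equation}
\label{eq:move}
\T_h^\rho u(z)\le\T_h^{\rho+L\D(z,z')}u(z').
\end{equation}
The envelope $u^{[\Lambda]}(x)=\max_y\{u(y)-\Lambda\D(x,y)\}$ is $\Lambda$-Lipschitz and lies between $u$ and $\sup u$. We use the duality of~\cite[Theorem 1]{blanchet}: for every probability measure $\mu$ on $\S$ and every $\rho>0$,
\begin{equation}
\label{eq:dual}
\sup_{\nu:\,d_W(\nu,\mu)\le\rho}\int u\,d\nu=\inf_{\Lambda\ge0}\Big\{\Lambda\rho+\int u^{[\Lambda]}d\mu\Big\}.
\end{equation}

\subsection{Certificates and Partitions}

We use three benchmarks. The first counts information.

\begin{definition}
A finite subset of $[H]\times\Z$ is an \emph{$\eps$-certificate} for $M$ if every $M'\in\M(L)$ with the same law of reward and next state on this set has optimal value at most $v^\star+\eps$. Let $C(\eps)$ be the smallest size of an $\eps$-certificate.
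\end{definition}

The second counts cells. A \emph{cell} of level $\ell$ is a closed dyadic cube $B\subseteq\Z$ of diameter $\D(B)=2^{-\ell}$. It has center $z_B$, state projection $\S(B)$, and $2^d$ children. Put $\rho_B=L\D(B)$. A \emph{partition} is the set of leaves obtained from $\Z$ by finitely many splits. Given partitions $\P=(\P_h)_{h\in[H]}$, define
\begin{equation}
\label{eq:UP}
U^\P_{H+1}=0,\qquad U^\P_h(x)=\max_{B\in\P_h:\,x\in\S(B)}\T_h^{3\rho_B}U^\P_{h+1}(z_B).
\end{equation}
This is optimistic value iteration on $\P$ with unlimited data. Each $U_h^\P$ is u.s.c.\ with values in $[0,H]$.

\begin{definition}
$N(\eps)$ is the minimum of $\sum_h|\P_h|$ over all $\P$ with $U_1^\P(x_1)\le v^\star+\eps$.
\end{definition}

The third benchmark is an arbitrary competing algorithm.

\begin{definition}
A randomized algorithm that outputs a number is \emph{valid} for a class of MDPs if, on each member, the probability that it outputs less than the optimal value is at most $0.1$. It is \emph{$\eps$-tight} on $M$ if, on $M$, it outputs at most $v^\star+\eps$ with probability at least $0.9$.
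\end{definition}

\section{Algorithm}
\label{sec:alg}

Both algorithms replace the $L_V$ bonus by a displacement of the next state toward higher optimistic value. They then continue from the displaced state, so that their data are collected where the optimistic model expects to gain. This is the step that uses the simulator. Ties are broken by a fixed measurable rule.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{AdaCert}{$L,H,K,\eps,\delta$}
\State Set $\P_{h,i}=\{\Z\}$ and $\Qb_{h,i}(\Z)=H$ for every step $h$ and tier $i$
\For{episode $k\gets1,\dots,K$}
\State Set $X_1\gets x_1$ and $i\gets0$
\For{step $h\gets1,\dots,H$}
\State Among $B\in\P_{h,i}$ with $X_h\in\S(B)$, select one maximizing $\Qb_{h,i}(B)$
\State Call the simulator at $(h,z_B)$ and receive $(R,X')$
\State Displace $X'$ to $X_{h+1}$ and update the price by \eqref{eq:price}
\State Add the record $(R,\Vb_{h+1}(X_{h+1}))$ to the current block of $B$
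\If{the block has $m_i$ records} close it and update $\Qb_{h,i}(B)$ by \eqref{eq:update}
\EndIf
\If{$B$ has closed $2^dH$ blocks} split $B$
\EndIf
\State Draw $g\ge0$ with $\Pr(g=t)=H(H+1)^{-t-1}$ and set $i\gets\min\{I,i+g\}$
\EndFor
\EndFor
\State \Return $\bar v=\Vb_1(x_1)$
\EndProcedure
\end{algorithmic}
\caption{Certification with Adaptive Partitioning (\AdaCert{})}
\label{alg:main}
\end{algorithm}

\medskip
\textbf{Adaptive State-Action Partitioning}: \AdaCert{} (Algorithm~\ref{alg:main}) works at several precisions, called \emph{tiers}. Set
\[
\eps_i=\frac{(H+1)^i\eps}{12H},\qquad I=\max\{i:\eps_i\le1\},\qquad
\iota=4+\ln\frac{HK}{\delta},\qquad m_i=\Big\lceil\frac{H^2\iota}{\eps_i^2}\Big\rceil .
\]
Each step $h$ and tier $i\in\{0,\dots,I\}$ has its own partition $\P_{h,i}$ and estimates $\Qb_{h,i}$. The tiers share the value estimate
\[
\Vb_h(x)=\min_i\ \max_{B\in\P_{h,i}:\,x\in\S(B)}\Qb_{h,i}(B),\qquad \Vb_{H+1}=0,
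\]
which is u.s.c.\ with values in $[0,H]$. An episode starts in the most precise tier and occasionally jumps to a cruder one. The visits to a cell of $\P_{h,i}$ are grouped into consecutive \emph{blocks} of $m_i$ visits.

\medskip
\textbf{Displace the Next State}: Each block carries a price, initially $\lambda_1=\eps_i$. At its $n$-th visit, with sampled next state $X_n'$, the episode continues from the state $Y_n$ given by
\begin{equation}
\label{eq:price}
\begin{gathered}
Y_n\in\arg\max_y\Big\{\Vb_{h+1}(y)-\lambda_n\frac{\D(X_n',y)}{\rho_B}\Big\},\qquad c_n=\frac{\D(X_n',Y_n)}{\rho_B},\\
\lambda_{n+1}=(1-\beta)\lambda_n+\beta(\lambda_nc_n+\eps_i),\qquad \beta=\frac{\eps_i}{2H}.
\end{gathered}
\end{equation}
The ratio $\lambda_n/\rho_B$ acts as a local Lipschitz constant, learned separately in each cell.

\medskip
\textbf{Compute Estimates}: When a block closes, let $\hat r$ and $\hat v$ be the averages of its recorded rewards and values. Set
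\begin{equation}
\label{eq:update}
q=\min\{1,\hat r+\rho_B\}+\hat v+3\eps_i,\qquad \Qb_{h,i}(B)\gets\min\{\Qb_{h,i}(B),q\}.
\end{equation}

\medskip
\textbf{Refine Partition}: A cell is split after $2^dH$ blocks, whatever its level. Its children inherit its estimate and start with no records. Hence $\Vb_h$ never increases.

\medskip
\textbf{Deterministic Transitions}: Suppose $T_h(z)$ is a point mass at $f_h(z)$. \AdaPath{} keeps one partition $\P_h$ per step, initially $\{\Z\}$, and calls the simulator at the center of each cell when it is created. A \emph{path} is a sequence of pairs $z_h=(x_h,a_h)$ and cells $B_h\in\P_h$, starting at $x_1$, with
\[
z_h\in B_h\quad(h\le H),\qquad \D(x_{h+1},f_h(z_{B_h}))\le\rho_{B_h}\quad(h<H).
\]
Its \emph{score} is $\sum_h\bar r_h$. With exact rewards, $\bar r_h=\min\{1,r_h(z_{B_h})+\rho_{B_h}\}$. With noisy rewards, $\bar r_h$ is the confidence bound of Appendix~\ref{app:noisy}. In each of $K$ rounds, \AdaPath{} finds a path of maximum score and splits all $H$ of its cells. It returns the smallest of the $K$ maxima. A round takes at most $(2^d+1)H$ calls.

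\section{Main Results}
\label{sec:results}

We state guarantees for the upper bound, then for learning a policy, and then their limits.

\subsection{Instance-Specific Guarantees}

\begin{theorem}
\label{thm:main}
Let $M\in\M(L)$. \AdaCert{} makes $HK$ simulator calls. With probability at least $1-\delta$ its output satisfies $\bar v\ge v^\star$, and also $\bar v\le v^\star+2\eps$ provided that
\[
K\ \ge\ 2^{d+16}(I+1)\,\iota\,H^6\,\frac{N(\eps)}{\eps^2}.
\]
\end{theorem}

The best dyadic partition is nearly as small as the best certificate of any shape.

\begin{theorem}
\label{thm:cert}
For $M\in\M(L)$ we have $C(\eps)\le N(\eps)$. If $M\in\M(L/(31d))$, then
\[
N(2\eps)\lesssim\ls\,(H+C(\eps)).
\]
For such $M$ and $\eps\le1/2$, \AdaCert{} run with accuracy $2\eps$ therefore achieves $v^\star\le\bar v\le v^\star+4\eps$ with probability at least $1-\delta$, using $\Ot(H^8(H+C(\eps))\eps^{-2})$ calls.
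\end{theorem}

With deterministic transitions we can compare against every algorithm.

\begin{theorem}
\label{thm:det}
Consider the MDPs in $\M(L)$ with deterministic transitions and either (a) exact or (b) Bernoulli rewards. On this class the output of \AdaPath{} is at least $v^\star$, surely in case (a) and with probability at least $1-\delta$ in case (b).

Let $M\in\M(L/2)$ belong to the class. Suppose that some algorithm is valid for the class, is $\eps$-tight on $M$, and makes $n$ calls on $M$ in expectation. There is a constant $c_d$, depending only on $d$, such that \AdaPath{} outputs at most $v^\star+2\eps$ on $M$:
\begin{itemize}
\item[(a)] surely, if $K\ge c_dH\ls(n+1)$;
\item[(b)] with probability at least $1-\delta$, if the mean rewards of $M$ lie in $[1/4,3/4]$ and $K\ge c_dH\iota'(\ls n+L^d)$, where $\iota'=d\ls+\ln(4HK/\delta)$.
\end{itemize}
\end{theorem}

\noindent\textbf{Comparison to Zooming Bounds}: Familiar complexity measures are upper bounds on $N(\eps)$, and \AdaCert{} attains them all at once. Call a nondecreasing concave function $\omega$ a \emph{modulus} of $V^\star$ if $|V_h^\star(x)-V_h^\star(y)|\le\omega(\D(x,y))$ for all $h,x,y$.

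\begin{proposition}
\label{prop:examples}
Let $M\in\M(L)$.
\begin{itemize}
\item[(i)] If $\omega$ is a modulus of $V^\star$ and $\rho>0$ satisfies $\rho+\omega(\rho)\le\eps/H$, then $N(\eps)\lesssim H(L/\rho)^d$.
\item[(ii)] Let $V^\star$ be $L_V$-Lipschitz and put $\bar L=4L(1+L_V)$. Suppose that for all $h$ and $\ell$, at most $c2^{d_z\ell}$ cells of level $\ell$ contain a pair of gap at most $\bar L2^{-\ell}$. Then $N(\eps)=\Ot(cH(H\bar L/\eps)^{d_z})$.
\item[(iii)] Suppose that $z_0=(x_1,a_0)$ leads surely to $x_1$ at every step, and that $r_h(z)=(1-\D(z,z_0))/2$. Then $N(\eps)=\Ot(HL^d)$, whatever the remaining dynamics.
\end{itemize}
\end{proposition}

Part (ii) gives the exponent $d_z+2$ without knowledge of $L_V$. Part (iii) describes holding a system at an equilibrium. If $d_\S=1$, $x_1=0$ and $f_h(x,a)=\min\{1,Lx\}$, then $L_V\ge L^{H-1}/2$. So the true $L_V$ can be exponential in $H$ while $N(\eps)$ is nearly linear in $H$.

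\subsection{Policy-Identification Guarantees}

Take any procedure that returns a policy $\pi_t$ from a budget of $H2^t$ calls. It needs no guarantee of its own. In round $t=1,2,\dots$, put $\delta_t=\delta2^{-t-2}$ and obtain $\pi_t$. Estimate its value from $\lceil H^2\ln(2/\delta_t)/\eps^2\rceil$ rollouts, and run \AdaCert{} with $K=2^t$ and confidence parameter $\delta_t$. Stop and return $\pi_t$ if $\bar v$ exceeds the estimate by at most $4\eps$.

\begin{theorem}
\label{thm:pac}
For every $M\in\M(L)$, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] Any returned policy is $5\eps$-optimal.
\item[(ii)] There is a threshold $K_0=\Ot(H^6N(\eps)/\eps^2)$ such that the method stops by the first round in which $2^t\ge K_0$ and $\pi_t$ is $\eps$-optimal.
\item[(iii)] If $\pi_t$ comes from value iteration on a uniform grid (Appendix~\ref{app:pac}), the method stops after $\Ot(H^8(L/\rho)^d\eps^{-2})$ calls. Here $\rho>0$ is any number with $\rho+\omega(\rho)\le\eps/(4H^2)$ for some modulus $\omega$ of $V^\star$. Neither $\rho$ nor $\omega$ is an input.
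\end{itemize}
\end{theorem}

If $V^\star$ is $L_V$-Lipschitz, part (iii) gives $\Ot(H^{2d+8}L^d(1+L_V)^d\eps^{-(d+2)})$ calls.

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
Let $\eps\le1/8$.
\begin{itemize}
\item[(i)] There is an instance with $H=1$ on which every algorithm that is valid for $\M(L)$ and $\eps$-tight makes $\gtrsim C(\eps)/\eps^2$ calls in expectation.
\end{itemize}
Now let $d_\S=d_\A=1$, $L\ge4$, $H\ge4$ and $J=\lfloor(L/2)^{H-3}/2\rfloor$. Validity refers to the class of Theorem~\ref{thm:det}(a). This class contains $M_0,\dots,M_J\in\M(L/2)$, with constant value functions and $C(\eps)\le\lceil L/\eps\rceil^2$, and also $M_1',\dots,M_J'\in\M(L/2)$, such that:
\begin{itemize}
\item[(ii)] Every valid online algorithm that is $\eps$-tight on $M_0$ uses at least $0.8J$ episodes on it in expectation.
\item[(iii)] For each $j\ge1$, some valid online algorithm is $\eps$-tight on $M_j$ with $\lceil L/\eps\rceil^2$ episodes. One that is $\eps$-tight on all of $M_1,\dots,M_J$ uses at least $0.15J$ episodes in expectation on one of them.
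\item[(iv)] On each $M_j'$, some policy is proved optimal by a single episode. Finding a $1/4$-optimal policy with probability $0.9$ on all of them takes at least $0.2J-1$ simulator calls in expectation on one of them.
\end{itemize}
\end{theorem}

\noindent\textbf{Discussion}: Part (ii) shows that an online algorithm cannot dispense with information such as $L_V$. By part (iii), Theorem~\ref{thm:det} has no online version, even against online competitors. Part (iv) explains why the cost of policy search appears separately in Theorem~\ref{thm:pac}. A competitor can have the optimal policy built in, so search cannot be instance optimal. Note also that for stochastic transitions our comparison is with certificates, and not with all randomized algorithms.

\section{Proof Sketch}
\label{sec:sketch}

\subsection{Concentration and Clean Events (Section~\ref{sec:conc})}

The price update has two deterministic properties. The prices paid for displacement cover the discretization error, which gives optimism. The average displacement in a block is at most $3\rho_B$, so the block is a feasible move in the backup \eqref{eq:UP}. Both arguments need concentration only for scalar averages.

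\subsection{Decomposition of the Excess (Section~\ref{sec:decomp})}

Let $\P$ attain $N(\eps)$, and call $\Vb-U^\P$ the \emph{excess}. In a cell finer than $\P$, the excess at the current state passes to the next step with a factor $1+1/H$. There is no excess at step $H+1$. All excess at $x_1$ must therefore be absorbed by cells that are not finer than $\P$. There are at most $2N(\eps)$ of these per tier, and each is split after a bounded number of visits.

With a single tier, each such cell would receive about $\eps^{-2}$ visits, and each visit could absorb a large excess. This would give $N(\eps)\eps^{-3}$. The tiers remove the extra factor. Tier $i$ accounts only for the slice of excess between roughly $\eps_i$ and $\eps_{i+1}$, so a large excess is handled by a tier that splits quickly.

\subsection{Bounds on Size of Partition (Section~\ref{sec:size})}

Far from a certificate, every displacement allowed by \eqref{eq:UP} can be built into a Lipschitz MDP that agrees with $M$ on the certificate. The value function of that MDP is at most $v^\star+\eps$ at $x_1$. It suffices to refine near the certificate points, which costs a constant number of cells per point and level. The instability $L^H$ enters only through the number of levels $\ls$.

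\section{Concentration Bounds, Optimism, and Clean Events}
\label{sec:conc}

Fix $\P$ attaining $N(\eps)$. Write $U_h=U_h^\P$ and $u_h(B)=\T_h^{3\rho_B}U_{h+1}(z_B)$. Let $\Vb_h^k$ be the estimate at the start of episode $k$. It does not change before the update at step $h$ of that episode. Let $X_h^k$ and $i_h^k$ be the state and tier at that step, and define the excess
\[
e_h^k=\Vb_h^k(X_h^k)-U_h(X_h^k)\le H .
\]
In this section a closed block belongs to step $h$, tier $i$ and cell $B$. It has $m=m_i$ visits, in episodes $k_1,\dots,k_m$, so that $Y_n=X_{h+1}^{k_n}$.

\subsection{Properties of the Price}

\begin{lemma}
\label{lem:price}
In every closed block, $\sum_n\lambda_nc_n\ge\sum_n\lambda_n-m\eps_i$ and $\sum_nc_n\le3m$.
\end{lemma}
\begin{proof}
Comparing $Y_n$ with $y=X_n'$ in \eqref{eq:price} gives $\lambda_nc_n\le H$. By induction, $\eps_i\le\lambda_n\le2H$. The first claim follows from
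\[
\sum_n(\lambda_nc_n+\eps_i-\lambda_n)=(\lambda_{m+1}-\lambda_1)/\beta\ge0 .
\]
For the second, $\lambda_{n+1}/\lambda_n\ge(1-\beta)(1+\beta c_n)$, and both $\beta$ and $\beta c_n$ are at most $1/2$. On $[0,1/2]$ we have $\ln(1+t)\ge0.8t$ and $\ln(1-t)\ge-1.4t$. Hence
\[
0.8\beta\sum_nc_n-1.4\beta m\le\ln\frac{\lambda_{m+1}}{\lambda_1}\le\frac{2H}{\eps_i}\le\beta m,
\]
where the last step uses $\iota\ge4$.
\end{proof}

\subsection{Concentration of Block Averages}

By \eqref{eq:dual}, for each $(h,i,B)$ there is a nonrandom $\Lambda\ge0$ such that
\begin{equation}
\label{eq:Lambda}
3\rho_B\Lambda+T_hU_{h+1}^{[\Lambda]}(z_B)\le\sup_{\nu:\,d_W(\nu,T_h(z_B))\le3\rho_B}\int U_{h+1}\,d\nu+\eps_i .
\end{equation}
Put $F_n=(V_{h+1}^\star)^{[\lambda_n/\rho_B]}$. The \emph{clean event} is that every closed block satisfies
\begin{align}
|\hat r-r_h(z_B)|&\le\eps_i,\label{eq:c1}\\
\frac1m\sum_n\big(F_n(X_n')-T_hF_n(z_B)\big)&\ge-\eps_i,\label{eq:c2}\\
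\frac1m\sum_nU_{h+1}^{[\Lambda]}(X_n')-T_hU_{h+1}^{[\Lambda]}(z_B)&\le\eps_i.\label{eq:c3}
\end{align}

\begin{lemma}
\label{lem:clean}
The clean event has probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Index a block by the episode and step of its first visit. There are at most $HK$ indices. Condition on the history before its first call, which fixes $i$ and $B$. If the block never closes, pad it with zero increments. The function $F_n$ is determined before $X_n'$ is drawn. Each of the four one-sided inequalities thus concerns $m$ martingale differences, each confined to an interval of length $H$. By Azuma--Hoeffding it fails with probability at most $\exp(-2m\eps_i^2/H^2)\le e^{-2\iota}$. Finally, $4HKe^{-2\iota}\le\delta/2$.
\end{proof}

\subsection{Optimism Principle}

\begin{lemma}
\label{lem:opt}
On the clean event, at all times $\Qb_{h,i}(B)\ge Q_h^\star(z)$ for all $z\in B\in\P_{h,i}$. Consequently $\Vb_h\ge V_h^\star$.
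\end{lemma}
\begin{proof}
The claim holds initially and is preserved by splitting. Assume that it holds until some block closes. By \eqref{eq:price},
\[
\Vb_{h+1}^{k_n}(Y_n)=(\Vb_{h+1}^{k_n})^{[\lambda_n/\rho_B]}(X_n')+\lambda_nc_n\ge F_n(X_n')+\lambda_nc_n .
\]
Lemma~\ref{lem:price} and \eqref{eq:c2} give $\hat v\ge\frac1m\sum_n(T_hF_n(z_B)+\lambda_n)-2\eps_i$. Let $z\in B$. Since $F_n$ is $(\lambda_n/\rho_B)$-Lipschitz and $d_W(T_h(z),T_h(z_B))\le\rho_B$,
\[
T_hF_n(z_B)+\lambda_n\ge T_hF_n(z)\ge T_hV_{h+1}^\star(z).
\]
Also $\min\{1,\hat r+\rho_B\}\ge r_h(z)-\eps_i$ by \eqref{eq:c1}. Thus $q\ge Q_h^\star(z)$.
\end{proof}

The next lemma bounds the same update from above.

\begin{lemma}
\label{lem:block}
On the clean event, every closed block satisfies $q\le u_h(B)+6\eps_i+\frac1m\sum_ne_{h+1}^{k_n}$.
\end{lemma}
\begin{proof}
We have $U_{h+1}(Y_n)\le U_{h+1}^{[\Lambda]}(X_n')+\Lambda\rho_Bc_n$. By Lemma~\ref{lem:price}, \eqref{eq:c3} and \eqref{eq:Lambda}, the average of $U_{h+1}(Y_n)$ exceeds the supremum in \eqref{eq:Lambda} by at most $2\eps_i$. Now substitute $\hat v=\frac1m\sum_n(U_{h+1}(Y_n)+e_{h+1}^{k_n})$ and \eqref{eq:c1} into \eqref{eq:update}.
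\end{proof}

\section{Sample-Path Decomposition of the Excess}
\label{sec:decomp}

Define thresholds and slices by
\[
\theta_{h,i}=6(H-h+1)\eps_i,\qquad \psi_{h,i}(e)=\min\{(e-\theta_{h,i})_+,\ 6H\eps_{i+1}\}.
\]
For $j<I$ we have $0\le\theta_{h,j+1}-\theta_{h,j}\le6H\eps_{j+1}$, and so $(e-\theta_{h,j})_+-(e-\theta_{h,j+1})_+\le\psi_{h,j}(e)$. Since $\eps_{I+1}>1$, we also have $(e-\theta_{h,I})_+=\psi_{h,I}(e)$ for $e\le H$. Summing gives
\begin{equation}
\label{eq:slices}
(e-\theta_{h,i})_+\le\sum_{j=i}^I\psi_{h,j}(e)\qquad(e\le H).
\end{equation}
With $i=i_h^k$, the weighted excess entering and leaving step $h$ of episode $k$ is
\[
\Psi_h^k=(H+1)^i\,\psi_{h,i}(e_h^k),\qquad G_h^k=(H+1)^i\,(e_{h+1}^k-\theta_{h+1,i})_+ .
\]
We have $m_i\le2H^2\iota/\eps_i^2$, $(H+1)^i=12H\eps_i/\eps$ and $\psi_{h,i}\le12H^2\eps_i$. Hence the weight that one block can absorb has the same bound in every tier:
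\begin{equation}
\label{eq:Gamma}
m_i(H+1)^i\sup_e\psi_{h,i}(e)\le\Gamma:=288H^5\iota/\eps .
\end{equation}

\begin{lemma}
\label{lem:shift}
On the clean event, for every $h$,
\[
\sum_k\Psi_h^k\le\Big(1+\frac1H\Big)\sum_kG_h^k+2^{d+1}H(I+1)\Gamma\,|\P_h| .
\]
\end{lemma}
\begin{proof}
Fix a tier $i$, and consider only the visits at step $h$ in that tier. Call a cell \emph{coarse} if it belongs to $\P_h$ or is an ancestor of a cell of $\P_h$. There are at most $2|\P_h|$ coarse cells, and each receives at most $2^dHm_i$ visits. By \eqref{eq:Gamma} they contribute at most $2^{d+1}H\Gamma|\P_h|$.

Any other cell $B$ is a strict descendant of some $B^\star\in\P_h$. By \eqref{eq:move}, $u_h$ does not increase from a cell to its child, because $3\rho/2+\rho/4\le3\rho$. So $u_h\le u_h(B^\star)$ on both $B$ and its parent. By \eqref{eq:UP}, $U_h\ge u_h(B^\star)$ on $\S(B)$.

For a closed block $b$, let $q(b)$ be its update and put $g(b)=\sum_{k\in b}(e_{h+1}^k-\theta_{h+1,i})_+$. Suppose that episode $k$ selects $B$, and that $b$ closed earlier in $B$ or in its parent. Greedy selection gives $\Vb_h^k(X_h^k)\le\Qb_{h,i}(B)\le q(b)$. By Lemma~\ref{lem:block} and $\theta_{h,i}=\theta_{h+1,i}+6\eps_i$,
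\begin{equation}
\label{eq:charge}
\psi_{h,i}(e_h^k)\le\big(q(b)-u_h(B^\star)-\theta_{h,i}\big)_+\le g(b)/m_i .
\end{equation}
For a visit in the first block of $B$, average \eqref{eq:charge} over the $2^dH$ blocks of the parent. For any later visit, take $b$ to be the preceding block of $B$. Each $g(b)$ is then charged at most once by the next block of its own cell, and with weight at most $1/(2^dH)$ by each of the $2^d$ children. Its total weight is at most $1+1/H$. Multiply by $(H+1)^i$ and sum over tiers.
\end{proof}

\begin{lemma}
\label{lem:tiers}
With probability at least $1-\delta/2$, for every $h<H$,
\[
\sum_kG_h^k\le\Big(1+\frac1H\Big)^2\Big(\sum_k\Psi_{h+1}^k+\Gamma\Big).
\]
\end{lemma}
\begin{proof}
Fix $h$. Let $\mu_k$ be the conditional mean of $\Psi_{h+1}^k$ just before the tier $i_{h+1}^k$ is drawn. At that time $e_{h+1}^k$ is known. From tier $i$, each tier $j\in\{i,\dots,I\}$ is drawn with probability at least $\frac H{H+1}(H+1)^{i-j}$. So \eqref{eq:slices} gives $\mu_k\ge\frac H{H+1}G_h^k$.

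By \eqref{eq:Gamma} and $m_i\ge H^2\iota$, we have $0\le\Psi_{h+1}^k\le\kappa:=\Gamma/(H^2\iota)$. Put $t=2/(H+1)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the process
\[
\exp\Big(\frac t\kappa\sum_{k'\le k}\big((1-t/2)\mu_{k'}-\Psi_{h+1}^{k'}\big)\Big)
\]
is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\iota}$,
\[
\frac H{H+1}\sum_k\mu_k\le\sum_k\Psi_{h+1}^k+\frac{\kappa\iota}t\le\sum_k\Psi_{h+1}^k+\Gamma .
\]
A union bound over $h$ finishes the proof, as $He^{-\iota}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:clean} and~\ref{lem:tiers}. Lemma~\ref{lem:opt} gives $\bar v\ge v^\star$. Since $G_H^k=0$ and $(1+1/H)^{3H}\le21$, alternating Lemmas~\ref{lem:shift} and~\ref{lem:tiers} yields
\[
\sum_k\Psi_1^k\le21\big(H\Gamma+2^{d+1}H(I+1)\Gamma N(\eps)\big)\le63\cdot2^dH(I+1)\Gamma N(\eps).
\]
Suppose $\bar v>v^\star+2\eps$. The estimates never increase and $U_1(x_1)\le v^\star+\eps$, so $e_1^k>\eps$ for every $k$. As $i_1^k=0$ and $\theta_{1,0}=\eps/2$, we get $\Psi_1^k\ge\eps/2$. Therefore
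\[
K\le126\cdot288\cdot2^d(I+1)\iota H^6N(\eps)/\eps^2 .
\]
This contradicts the hypothesis on $K$, because $126\cdot288<2^{16}$.
\end{proof}

\section{Bounds on Size of Partition}
\label{sec:size}

We bound $N(\eps)$ by exhibiting functions that dominate their own backups on most cells.

\begin{lemma}
\label{lem:witness}
Let $W_1,\dots,W_{H+1}$ be bounded and u.s.c., with $W_{H+1}=0$ and $W_1(x_1)\le v^\star+\eps$. Call $(h,B)$ \emph{violated} if $\T_h^{3\rho_B}W_{h+1}(z_B)>W_h(x)$ for some $x\in\S(B)$. If $n$ pairs are violated, then $N(\eps)\le H+2^dn$.
\end{lemma}
\begin{proof}
Start from the roots, and split violated leaves until none remains. The resulting $\P$ has at most $H+2^dn$ cells. Backward induction in \eqref{eq:UP} gives $U_h^\P\le W_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For (i) and (ii), take $W_h=V_h^\star+(H-h+1)\eps/H$. For $z\in B$, \eqref{eq:move} and Jensen's inequality under an optimal coupling give
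\[
\T_h^{3\rho_B}V^\star_{h+1}(z_B)\le\T_h^{4\rho_B}V_{h+1}^\star(z)\le Q_h^\star(z)+4\rho_B+\omega(4\rho_B).
\]
A violated cell therefore contains a pair of gap less than $4\rho_B+\omega(4\rho_B)-\eps/H$. In (i) this forces $4\rho_B>\rho$, and there are $\lesssim(L/\rho)^d$ such cells per step. In (ii) it forces $\bar L\D(B)>\eps/H$ and a gap of at most $\bar L\D(B)$, and we sum over levels.

For (iii), $v^\star=H/2$. Take the constants $W_h=(H-h+1)(1/2+\eps/H)$. A violated cell has $3\rho_B>\eps/H$ and $\D(z_B,z_0)<6L\D(B)$. There are $\lesssim L^d$ such cells at each of $\Ot(1)$ levels.
\end{proof}

\subsection{From Certificates to Partitions}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
If $M'\in\M(L)$ agrees with $M$ at the centers of $\P$, backward induction shows that its value functions are at most $U_h^\P$. Hence $C(\eps)\le N(\eps)$.

For the other direction put $L_0=L/(31d)$. Take a smallest $\eps$-certificate and add one arbitrary point at each step. Let $s_h(z)$ be the distance from $z$ to the points of step $h$. We construct $M'\in\M(L)$ that agrees with $M$ at these points, and whose value functions $V_h'$ satisfy
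\begin{equation}
\label{eq:dominate}
V_h'(x)\ge\T_h^{L_0s_h(z)}V_{h+1}'(z)\qquad\text{for all }z=(x,a).
\end{equation}
Here $\T_h$ is the backup of $M$. The construction runs backward in $h$. Fix $h$ and write $s=s_h$, which is $1$-Lipschitz.

\medskip
\noindent\textbf{Step One (construction)}: Set $r_h'=\min\{1,r_h+L_0s\}$, which is $2L_0$-Lipschitz. Let $\nu_z$ maximize $\int V_{h+1}'d\nu$ over the Wasserstein ball of radius $3L_0s(z)$ about $T_h(z)$. Since $V'_{h+1}$ is continuous and these balls are compact and vary continuously, $\nu_z$ can be chosen measurably in $z$. Let $\xi_z$ be uniform on the cube of side $s(z)$ centered at $z$, and let $\Pi$ be the coordinatewise projection onto $\Z$. Define the mixture
\[
T_h'(z)=\mathbb E\,\nu_{\Pi\xi_z}.
\]
Where $s(z)=0$ we have $r_h'(z)=r_h(z)$ and $T_h'(z)=T_h(z)$, and we keep the law of $M$ there.

Every possible value $z'$ of $\Pi\xi_z$ has $\D(z,z')\le s(z)/2$, and thus $s(z)/2\le s(z')\le3s(z)/2$. So the ball defining $\nu_{z'}$ contains the ball of radius $L_0s(z)$ about $T_h(z)$. This proves \eqref{eq:dominate}. The same bounds give
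\begin{equation}
\label{eq:close}
d_W(\nu_{z'},T_h(z))\le5L_0s(z).
\end{equation}

\noindent\textbf{Step Two ($T_h'$ is $L$-Lipschitz)}: Let $t=\D(z_1,z_2)$ and $\sigma=s(z_1)\ge s(z_2)$. The case $\sigma=0$ is immediate. If $\sigma>3t$, both cubes contain the cube of side $\sigma-3t$ centered at $z_1$. Hence in all cases $\xi_{z_1}$ and $\xi_{z_2}$ can be coupled to differ with probability at most $\min\{1,3dt/\sigma\}$. When they differ, \eqref{eq:close} puts the two selected measures within $10L_0\sigma+L_0t$ of each other. By convexity of $d_W$,
\[
d_W(T_h'(z_1),T_h'(z_2))\le30dL_0t+L_0t\le Lt .
\]

\noindent\textbf{Step Three (counting)}: The certificate gives $V_1'(x_1)\le v^\star+\eps$. Apply Lemma~\ref{lem:witness} at accuracy $2\eps$ with $W_h=V_h'+(H-h+1)\eps/H$. By \eqref{eq:move}, $(h,B)$ is not violated if
\[
\T_h^{4\rho_B}V_{h+1}'(z)\le V_h'(x)+\eps/H\qquad\text{for all }z=(x,a)\in B .
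\]
By \eqref{eq:dominate}, this holds when $s_h\ge124d\,\D(B)$ on $B$. It also holds when $B$ has level at least $\ls$. In that case the Lipschitz bound on $V_{h+1}'$ and \eqref{eq:dominate} give
\[
\T_h^{4\rho_B}V_{h+1}'(z)\le\T_h^0V_{h+1}'(z)+4\rho_BHL^{H-1}\le V_h'(x)+\eps/H .
\]
So a violated cell has level below $\ls$ and lies within $124d\,\D(B)$ of one of the at most $H+C(\eps)$ points. There are at most $(248d+2)^d$ such cells per point and level. The last assertion of the theorem follows from Theorem~\ref{thm:main} and $\ls=\Ot(H)$.
\end{proof}

\subsection{From Arbitrary Algorithms to Partitions}
\label{sec:det}

Let $M\in\M(L/2)$ have deterministic transitions. For a cell $B$, let $B^+$ be the set of points within $8\D(B)$ of $B$. For $z\in B$ define
\[
\varphi_{B,z}(z')=\big(1-\D(z,z')/(8\D(B))\big)_+ .
\]
This function vanishes outside $B^+$, and $4\rho_B\varphi_{B,z}$ is $(L/2)$-Lipschitz.

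\begin{lemma}
\label{lem:realize}
For any path $(z_h,B_h)_h$ there are $L$-Lipschitz transition maps $f_h'$ with the following properties. They equal $f_h$ outside $B_h^+$, and everywhere if $B_h$ has level at least $\ls$. For any $L$-Lipschitz mean rewards with $r_h'(z_h)\ge\bar r_h-4L2^{-\ls}$ for all $h$, the MDP $(f',r')$ has optimal value at least $\sum_h\bar r_h-\eps$.
\end{lemma}
\begin{proof}
For $h<H$, the vector $w_h=x_{h+1}-f_h(z_h)$ has norm at most $2\rho_{B_h}$. If $B_h$ has level below $\ls$, let $f_h'$ be the projection of $f_h+\varphi_{B_h,z_h}w_h$ onto $\S$. In all other cases let $f_h'=f_h$. Then $f_h'$ is $L$-Lipschitz, and $\D(f_h'(z_h),x_{h+1})\le\eta:=2L2^{-\ls}$.

Play $a_1,\dots,a_H$ under $f'$. The distance $\Delta_h$ between the resulting state and $x_h$ satisfies $\Delta_1=0$ and $\Delta_{h+1}\le L\Delta_h+\eta$. So $L\Delta_h\le(H-1)L^{H-1}\eta$. The mean reward at step $h$ is at least $\bar r_h-2\eta-L\Delta_h$. The total loss is at most $2H^2L^{H-1}\eta\le\eps$.
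\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
On any instance of the class, the optimal trajectory is a path of score at least $v^\star$. So the output is at least $v^\star$.

Let $\mu_h(E)$ be the expected number of calls that the competitor makes on $M$ at step $h$ in the set $E$. A point lies in at most $18^d$ of the sets $B^+$ of one level. Hence
\begin{equation}
\label{eq:mass}
\sum_h\ \sum_{B\text{ of level}<\ls}\mu_h(B^+)\le18^d\ls n .
\end{equation}
Call $(h,B)$ \emph{heavy} if $B$ has level below $\ls$ and $\mu_h(B^+)>1/(2H)$. There are at most $2H18^d\ls n$ heavy pairs. Each lies on the chosen path in at most one round, since it is then split. It remains to show that a path with no heavy pair has score at most $v^\star+2\eps$.

Suppose that its score is larger. Take $f'$ from Lemma~\ref{lem:realize}. Put $r_h'=\min\{1,r_h+2\rho_{B_h}\varphi_{B_h,z_h}\}$ if $B_h$ has level below $\ls$, and $r_h'=r_h$ otherwise. The resulting $M'$ is in the class, and its optimal value exceeds $v^\star+\eps$.

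Let $\mathcal E$ be the event that the competitor outputs at most $v^\star+\eps$ and, for each $h$ with $B_h$ of level below $\ls$, makes no step-$h$ call in $B_h^+$. On $M$ this event has probability at least $0.9-H\cdot\frac1{2H}=0.4$. The two MDPs agree outside these sets, so $\mathcal E$ has the same probability on $M'$. This contradicts validity.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let all rewards be Bernoulli with mean $1/2$. A net of $\{x_1\}\times\A$ shows that $C(\eps)\le\lceil L/\eps\rceil^{d_\A}$. Choose $\lfloor L/(4\eps)\rfloor^{d_\A}$ disjoint open balls of radius $2\eps/L$ centered on this slice. Adding a cone of height $2\eps$ to the mean on one ball raises the optimal value by $2\eps$. The divergence is at most $22\eps^2$ per call in that ball. The algorithm separates the two instances by at least $0.8$ in total variation. By Pinsker's inequality and the chain rule, it makes $\gtrsim\eps^{-2}$ calls in each ball in expectation.

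For the other parts let $x_1=0$ and $w=(L/2)^{-(H-3)}$. For $j\in[J]$ let $a_j=(2j-1)w$ and $E_j=(a_j-w,a_j+w)$. These intervals are disjoint. Define $M_j$ by
\[
f_1(x,a)=(w-|a-a_j|)_+,\quad f_h(x,a)=\min\{1,Lx/2\}\ \ (2\le h\le H-2),\quad f_{H-1}(x,a)=\min\{x,a\},
\]
with $f_H=0$, $r_h=1$ for $h<H$, and $r_H=1/2$. Let $M_0$ be the same with $f_1=0$. For $j\ge0$, let $M_j'$ be $M_j$ with $r_H(x,a)=(1+x)/2$.

Every policy in $M_j$ earns $H-1/2$. An $(\eps/L)$-net of $\Z$ at step $H$, of size $\lceil L/\eps\rceil^2$, is a certificate. For $j\ge1$, the first action $a_j$ leads to state $1$ at step $H-1$, from which every final state is reachable. So $M_j'$ has optimal value $H$. A first action outside $E_j$ keeps the state at $0$. An online algorithm therefore behaves identically on $M_0$, $M_j$ and $M_j'$ until it \emph{hits} $E_j$, meaning that it plays a first action there. By validity on $M_j'$, the probability that it outputs less than $H$ without hitting $E_j$ is at most $0.1$.

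(ii) An $\eps$-tight algorithm on $M_0$ thus hits each $E_j$ with probability at least $0.8$. Sum over $j$.

(iii) For fixed $j$, use $a_j$ to visit the net at step $H$. Output $H-1$ plus the maximum of the largest $L$-Lipschitz function consistent with the observed final rewards. This is valid on every instance of the class, and $\eps$-tight on $M_j$.

Conversely, suppose that a valid algorithm is $\eps$-tight on each of $M_1,\dots,M_J$ with at most $n$ episodes in expectation. By Markov's inequality, on $M_j$ it hits $E_j$ within $2n$ episodes with probability at least $0.8-0.5$. This probability is the same on $M_0$. Summing over $j$ gives $2n\ge0.3J$.

(iv) An episode with return $H$ proves optimality. Suppose that a simulator algorithm succeeds on each $M_j'$ with at most $n$ calls in expectation. A $1/4$-optimal policy must start in $E_j$. So with probability at least $0.4$ on $M_j'$, within $2n$ calls the algorithm queries or returns a first action in $E_j$. This probability is the same on $M_0'$. Summing over $j$ gives $2n+1\ge0.4J$.
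\end{proof}

\section{Conclusion}

With a simulator, adaptive discretization can bound the optimal value of a Lipschitz MDP at the cost of its smallest certificate, with no information about the value function. For deterministic transitions no valid algorithm does substantially better on a given instance. Online, both guarantees fail by an exponential factor.

We have not optimized the powers of $H$ or the margins on $L$. Two questions remain. The first is how much a randomized algorithm can gain over certificates when transitions are stochastic. The second is which controllability assumptions would let an online learner reach the displaced states by itself.

\appendix

\section{Instance Optimality with Noisy Rewards}
\label{app:noisy}

With Bernoulli rewards, \AdaPath{} also takes $\eps$ and $\delta$ as inputs. In each round it samples one reward at each point $z_h$ of the chosen path. For every cell $B$ of level at most $\ls$, let $n_h(B)$ and $\hat r_h(B)$ be the number and the average of the step-$h$ samples taken so far in $B$. A path is scored with $\bar r_h=\bar r_h(z_h)$, where
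\[
\bar r_h(z)=\min\Big\{1,\ \min_{B\ni z:\,n_h(B)>0}\big(\hat r_h(B)+\rho_B+\sqrt{\iota'/n_h(B)}\big)\Big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
Apply Azuma--Hoeffding with a union bound over $H$ steps, at most $2^{d\ls+1}$ cells and $K$ counts. With probability at least $1-\delta$, in every round and for all $z\in B$,
\begin{equation}
\label{eq:rucb}
r_h(z)\le\bar r_h(z)\le r_h(z)+2\rho_B+2\sqrt{\iota'/n_h(B)} .
\end{equation}
On this event the output is at least $v^\star$.

Define $\mu_h$ and heavy pairs as in Section~\ref{sec:det}. Let $\ell_0=\lceil\log_2(32L)\rceil\le\ls$. Call $(h,B)$ \emph{quiet} if $\rho_B^2\,\mu_h(B^+)\le1/(2000H)$. For a point $z_h$ of the chosen path, fix a nested chain of cells of levels $\ell_0,\dots,\ls$ containing it. Let $A_h$ be the first quiet cell of the chain, or the last cell if none is quiet. Call the round \emph{undersampled} if $n_h(A_h)<\iota'/\rho_{A_h}^2$ for some $h$.

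A pair $(h,A)$ causes at most $2\iota'/\rho_A^2$ undersampled rounds, since each of them increases its count. The cells of level $\ell_0$ therefore cause $\lesssim HL^d\iota'$ such rounds. Any other $A$ has a parent $P$ that is not quiet, so $\rho_A^{-2}=4\rho_P^{-2}\le8000H\mu_h(P^+)$. By \eqref{eq:mass}, these cells cause $\lesssim H\iota'\ls n$ such rounds. For $c_d$ large enough, some round is thus not undersampled and has no heavy pair. In that round \eqref{eq:rucb} gives $\bar r_h\le r_h(z_h)+4\rho_{A_h}$ for all $h$.

Suppose that the score in this round exceeds $v^\star+2\eps$. Put $r_h'=r_h+4\rho_{A_h}\varphi_{A_h,z_h}$ if $A_h$ is quiet, and $r_h'=r_h$ otherwise. These means are $L$-Lipschitz and lie in $[1/4,7/8]$. With $f'$ from Lemma~\ref{lem:realize}, the MDP $(f',r')$ has optimal value above $v^\star+\eps$.

The event $\mathcal E$ of Section~\ref{sec:det} has probability at least $0.4$ under $(f,r)$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the competitor's transcripts under $(f,r)$ and $(f,r')$ is at most
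\[
\sum_{h:\,A_h\text{ quiet}}147\rho_{A_h}^2\,\mu_h(A_h^+)\le0.08 .
\]
By Pinsker's inequality, $\mathcal E$ has probability at least $0.2$ under $(f,r')$. It has the same probability under $(f',r')$, because on $\mathcal E$ no call is made where $f'\ne f$. This contradicts validity.
\end{proof}

\section{Derivation of the Policy-Identification Guarantee}
\label{app:pac}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
In round $t$, outside an event of probability $2\delta_t$, the conclusions of Theorem~\ref{thm:main} hold and the rollout estimate is within $\eps$ of the value of $\pi_t$. If the method stops, then $v^\star\le\bar v$ exceeds that value by at most $5\eps$. This proves (i). If $\pi_t$ is $\eps$-optimal and $\bar v\le v^\star+2\eps$, the stopping test passes. This proves (ii).

For (iii), put $\eta=\eps/(4H^2)$ and $m=\lceil H^2\ln(H2^{t+1}/\delta_t)/\eta^2\rceil$. Use the uniform partition of the largest level $\ell$ with $2^{d\ell}m\le2^t$, and return any policy if there is no such level. For $h=H,\dots,1$, let $\hat Q_h(B)$ be the average of $R+\hat V_{h+1}(X')$ over $m$ fresh calls at $z_B$. Here $\hat V_{H+1}=0$ and $\hat V_h(x)=\max_{B:\,x\in\S(B)}\hat Q_h(B)$. Let $\pi_t$ play the central action of a maximizing cell.

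Outside a further event of probability $\delta_t$, every average is within $\eta$ of its conditional mean. If $L2^{-\ell}\le\rho$, then $Q_h^\star$ varies by at most $\rho+\omega(\rho)\le\eta$ on each cell. By induction, $|\hat Q_h(B)-Q_h^\star(z)|\le2(H-h+1)\eta$ for $z\in B$. Each action of $\pi_t$ then has gap at most $4H\eta$, so $\pi_t$ is $\eps$-optimal.

This occurs once $2^t$ exceeds a threshold of order $\Ot(H^6(L/\rho)^d\eps^{-2})$. By Proposition~\ref{prop:examples}(i), $K_0=\Ot(H^7(L/\rho)^d\eps^{-2})$. The first $t$ rounds use $\Ot(H2^t+H^3\eps^{-2})$ calls, which gives the stated bound. The total failure probability is at most $3\sum_t\delta_t\le\delta$.
\end{proof}

\end{document}
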